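# Near-Optimal Regret–Violation Trade-offs for Online SLA Decomposition over Monotone Domains

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network slice crosses several domains, and an orchestrator must learn how to divide its end-to-end (e2e) latency budget among them. Existing guarantees for this task bound the excess cost (regret) and the hard violation of the service level agreement (SLA) at the same rate. We ask whether an operator can buy less violation with more cost, and at what price. We answer for $D\ge2$ domains whose latency rises and whose cost falls with the requested latency. The curves are bounded but need not be smooth, requests come from a fine grid, and the noise is independent and sub-Gaussian, with one known bound per domain. Up to logarithmic factors, worst-case regret $\bar R$ and violation $\bar V$ are jointly attainable within time $T$ if and only if $\max\{\bar R,\bar V\}\cdot\min\{\bar R,\bar V\}^2\gtrsim\Gamma T^2$, provided both targets lie between $D^3$ decision cycles and a small constant times $T$. We determine $\Gamma$ for domain-level feedback and for e2e feedback. The second is larger by a factor between $D$ and $D^3$.**

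***Index Terms*—Network slicing; service level agreement; constrained bandits; monotonicity; minimax trade-off**

## I. Introduction

A 5G slice runs through access, transport and core domains, but its latency guarantee is stated end to end. An orchestrator therefore sends each domain a latency request, and the domain delivers some actual latency at some resource cost. The paper [13] (see also its later version [6]) casts the choice of requests as an online learning problem. It measures the excess cost $R(T)$ and the hard violation $V(T)$ accumulated within time $T$. When the unknown curves lie in a reproducing kernel Hilbert space (RKHS), it bounds both by the same power of $T$.

Operators rarely value the two equally, which raises a question: *how much extra cost must be accepted to reduce the hard violation by a given factor?*

The answer rests on a property that [13] builds into its simulations but does not use in its analysis: a looser request never lowers a domain's latency and never raises its cost. Under this property, and in the range stated in Theorems 1 and 2, the attainable targets are described up to logarithmic factors by

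$$\max\{\bar R,\bar V\}\cdot\min\{\bar R,\bar V\}^2\ \ge\ \Gamma\,T^2. \tag{1}$$

If domain $i$ has noise level $\varsigma_i$ and is sampled every $\tau^i$ time units, then

$$\Gamma=\begin{cases}\Big(\sum_{i=1}^D(\varsigma_i^2\tau^i)^{1/3}\Big)^3&\text{with domain-level feedback,}\\[4pt] D^3\sum_{i=1}^D\varsigma_i^2\tau^i&\text{with e2e feedback.}\end{cases} \tag{2}$$

For a fixed network, the frontier passes through $(T^{2/3},T^{2/3})$. From there, each halving of the violation multiplies the regret by four, and the violation approaches $\sqrt T$ as the regret approaches $T$.

### A. Challenges

*1) Unknown steep regions:* A monotone curve may jump anywhere. The jumps must be located using only decompositions that are already nearly feasible and nearly optimal.

*2) No feasibility margin:* Noisy data cannot certify that a decomposition on the boundary meets the SLA. An expensive candidate therefore cannot be dropped merely because a cheaper one looks feasible.

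*3) Adaptive e2e data:* With e2e feedback, estimation is a regression whose dimension grows with $T$. The usual confidence sets for adaptively collected data would lose a power of $T$.

### B. Contributions

- We give one algorithm that attains (1) under both feedback models, without smoothness, convexity or a Slater condition (Theorem 1). The decision cycle contributes only an additive term.
- We prove a lower bound that matches in $T$, $D$, the noise levels and the sampling cycles (Theorem 2). This quantifies the advantage of domain-level feedback, which [13] asserts and observes in simulation.
- We show that monotonicity is what permits the trade-off. On a Matérn ball without it, neither metric can fall below the kernel bandit rate while the other is sublinear. Below that rate, adding Matérn smoothness to monotonicity does not improve (1) (Theorem 3).

## II. Background and Motivation

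### A. Background

For a fixed network, the analysis of [13] gives $\tilde O(\gamma_T\sqrt T)$ for both metrics, where $\gamma_T$ is the information gain. For a Matérn kernel of smoothness $\nu>1/2$, one has $\gamma_T=\tilde O(T^{1/(2\nu+1)})$ [17]. The guarantee is then $T^{3/4}$ at $\nu=3/2$, and it exceeds $T^{2/3}$ whenever $\nu<5/2$. A controller that chooses among finitely many paths, as in the transport testbed of [13], produces curves that are not even continuous.

### B. Motivation

Suppose we knew where each cost curve crosses the multiples of $1/K$. Rounding requests down to these points preserves feasibility and adds at most $1/K$ to each domain's cost. Only about $K$ latencies per domain then remain to be learned. This suggests regret $T/K$ and violation $\sqrt{KT}$ for $K\le T^{1/3}$, which is one branch of (1). Rounding up along the latency curves suggests the other.

This is only intuition, because the crossing points are unknown. Finding them in a separate phase takes about $K^3$ rounds, each of which may violate the SLA by a constant. That exceeds $\sqrt{KT}$ once $K>T^{1/5}$.

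## III. Design

### A. System Model and Offline Problem

There are $D\ge2$ domains. Requests lie in $\mathcal X=\{0,1/M,\dots,(M-1)/M\}$, where $M\ge2$ is a power of two. Domain $i$ has unknown latency and cost curves $f^i,g^i:\mathcal X\to[0,1]$. Write $F(x)=\sum_if^i(x^i)$ and $G(x)=\sum_ig^i(x^i)$. Given the e2e SLA $L$, let $x_*$ solve

$$\min_{x\in\mathcal X^D}G(x)\quad\text{s.t.}\quad F(x)\le L. \tag{3}$$

**Assumption 1.** *Some $x$ satisfies $F(x)\le L$.*

**Assumption 2.** *Each $f^i$ is nondecreasing and each $g^i$ is nonincreasing.*

### B. Online Problem

Time $T$ is divided into $N=T/\tau^{\rm DM}$ rounds, where $\tau^{\rm DM}$ is the decision cycle. In round $t$ the orchestrator plays $x_t$, and domain $i$ produces $\tau^{\rm DM}/\tau^i$ samples of its latency and cost. These ratios are taken to be positive integers.

**Assumption 3.** *Given the requests, samples are independent across time and domains, with a law that depends only on the domain and its request. The latency and cost errors of a sample from domain $i$ are centered and $\varsigma_i$-sub-Gaussian, with $\varsigma_i>0$ known.*

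The averages $(y_t^i,c_t^i)$ over a round then have $\sigma_i$-sub-Gaussian errors, where $\sigma_i^2=\varsigma_i^2\tau^i/\tau^{\rm DM}$. With *domain-level feedback*, the orchestrator sees all these averages. With *e2e feedback*, it sees only $\sum_iy_t^i$ and $\sum_ic_t^i$, whose errors are $\sigma$-sub-Gaussian with $\sigma^2=\sum_i\sigma_i^2$. Thus $\Gamma/\tau^{\rm DM}$ equals $(\sum_i\sigma_i^{2/3})^3$ or $D^3\sigma^2$, respectively.

The metrics are those of [13, Eqs. (2)–(3)], weighted by the length of a round:

$$R(T)=\tau^{\rm DM}\sum_{t=1}^N\big(G(x_t)-G(x_*)\big),\qquad V(T)=\tau^{\rm DM}\sum_{t=1}^N\big(F(x_t)-L\big)^+.$$

For targets $\bar R,\bar V>0$, put

$$\Delta=\max\{\bar R,\bar V\}/T,\qquad m=\min\{\bar R,\bar V\}/T.$$

We call violation the *favored* metric if $\bar V\le\bar R$, and regret otherwise. The notation $\tilde O$ hides absolute constants and powers of $\log(DMN/p)$, where $p$ is the failure probability.

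## IV. Monotone Boxes

The set $\mathcal X$ is a *cell*, and so are the lower and upper halves of any cell with more than one point. A *box* $Q$ is a product of $D$ cells, called its *sides*. Let $a$ and $b$ be its lowest and highest corners. The *width* of side $i$ is

$$W^i=f^i(b^i)-f^i(a^i)+g^i(a^i)-g^i(b^i),$$

and $W(Q)=\sum_iW^i$. By Assumption 2, every $x\in Q$ satisfies

$$F(a)\le F(x)\le F(a)+W(Q),\qquad G(b)\le G(x)\le G(b)+W(Q). \tag{4}$$

The algorithm passes boxes through *stages* of two kinds. Each stage has a tolerance $\delta$ and uses a confidence parameter $\iota$. It keeps its records from one box to the next and shares them with no other stage.

### A. Probing a Box

A *probe* plays corners of $Q$ and returns, for every $i$, an estimate of $W^i$ with centered $s_i$-sub-Gaussian error.

With domain-level feedback, play $a$ and $b$ once each, and subtract the value of $y^i-c^i$ at $a$ from its value at $b$. We may take $s_i=3\sigma_i$.

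With e2e feedback, take a Sylvester–Hadamard matrix of order $H\in(D,2D]$ and keep $D$ of its nonconstant columns. For each row $e$, play $b^i$ where $e_i=1$ and $a^i$ where $e_i=-1$. The observed total latency minus total cost is

$$z_e=\text{const}+\tfrac12\sum_ie_iW^i+\text{noise},$$

with $2\sigma$-sub-Gaussian noise. By orthogonality, $\frac2H\sum_ee_iz_e$ is unbiased for $W^i$, and we may take $s_i=4\sigma/\sqrt D$.

### B. Split Stages

With domain-level feedback, set

$$\pi_i=\frac{\sigma_i^{2/3}}{2\sum_k\sigma_k^{2/3}}+\frac1{2D}.$$

With e2e feedback, set $\pi_i=1/D$. In both cases $\sum_i\pi_i=1$.

For each cell of each domain $i$, a Split stage records the number $n$ of its probes, their mean $\widehat W$, and the radius $\rho=s_i\sqrt{2\iota/n}$, which is infinite if $n=0$. Initially no cell is marked. The stage handles a box by repeatedly applying the first rule that fits:

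1. If a side is marked, halve the box along that side and handle both halves.
2. If the radii of the sides sum to at most $\delta/6$, output the box.
3. Otherwise, probe the box, update the records, and mark each non-singleton side $i$ with $\widehat W>2\rho+\pi_i\delta/2$.

### C. Test Stages

A Test stage estimates $F(x)$ or $G(x)$ at a given corner $x$.

With domain-level feedback, let $n_i$ count this stage's plays of request $x^i$ in domain $i$. The stage plays $x$ as long as $\sum_i\sigma_i\sqrt{2\iota/n_i}>\delta$. It then returns the sum of the $D$ sample means.

With e2e feedback, let $\phi(x)\in\{0,1\}^{DM}$ indicate the $D$ requests in $x$. Both $F$ and $G$ have the form $\langle u,\phi(x)\rangle$ with $\|u\|^2\le DM$. Put

$$\iota'=\iota+D\ln M,\qquad \zeta=\frac{\delta^2}{4DM},\qquad q=\min\Big\{1,\frac{\delta^2}{8\sigma^2\iota'}\Big\}.$$

Let $A=\zeta I+\sum_t\phi(x_t)\phi(x_t)^\top$, summed over this stage's rounds. The stage plays $x$ as long as $\phi(x)^\top A^{-1}\phi(x)>q$. It then returns $\phi(x)^\top A^{-1}\sum_t\phi(x_t)o_t$, where $o_t$ is the observed total latency or total cost.

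## V. Algorithm Design and Theoretical Analysis

### A. Algorithm Overview

Each box carries a *key*, which is a lower confidence bound on the cost of its points. The algorithm always works on the box with the smallest key, so expensive boxes are postponed but never dropped for their cost.

Splitting stops at tolerance $\Delta$. After that, only the *favored corner* is played: $a$ if violation is favored, and $b$ otherwise. By (4), this charges the whole discretization error to the other metric.

---

**Algorithm 1** Best-First SLA Decomposition

**Input:** $L$, targets $\bar R,\bar V$, horizon, cycles, noise levels, failure probability $p$.

**Define:** $\delta_j=2D\cdot2^{-j}$, $J_1=\min\{j:\delta_j\le\Delta\}$, $J_2=\min\{j:\delta_j\le m\}$, and $\iota=\ln(8J_2DMN/p)$.

**Stages:** Boxes pass through levels $j=1,\dots,J_2$, and level $j$ uses tolerance $\delta_j$.

- A level $j\le J_1$ is a Split stage followed by a Test stage that estimates both $F(a)$ and $G(b)$.
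- A level $j>J_1$ is one Test stage. It estimates only $F(a)$ if violation is favored, and only $G(b)$ otherwise.

Start a queue with the box $\mathcal X^D$ and key $0$. Until $N$ rounds have been played:

1. Remove the box with the smallest key, breaking ties by a fixed order on boxes. If the queue is empty, play arbitrarily.
2. If the box has passed every level, play its favored corner in all remaining rounds.
3. If its next stage is Split, run it and enqueue the output boxes with the same key.
4. If its next stage is Test, run it. Discard the box if the stage returns $\widehat F(a)>L+\delta_j$. Otherwise enqueue it, with the new key $\widehat G(b)-\delta_j$ if $G(b)$ was estimated.

---

### B. Theoretical Analysis

Throughout this subsection, $1/N\le m\le\Delta\le1$. Hence $J_2=O(\log(DN))$, $\delta_{J_1}>\Delta/2$ and $\delta_{J_2}>m/2$. Write $\bar\delta_j=\delta_{\min\{j,J_1\}}$.

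**Lemma 1** (Concentration)**.** *With probability at least $1-p$, the following hold throughout the run.*

*(i) In every Split stage, every probed cell satisfies $|\widehat W-W^i|\le\rho$.*

*(ii) Every estimate returned by a Test stage at level $j$ has error at most $\delta_j$.*

*Proof of Lemma 1.* Probe errors are conditionally sub-Gaussian given the past. For a fixed stage, cell and count, the Azuma–Hoeffding inequality bounds the failure probability by $2e^{-\iota}$. There are at most $J_2\cdot2DM\cdot N$ such triples, so (i) fails with probability at most $p/2$. With domain-level feedback, the same argument applied to the two sample means at each request gives (ii), except with probability $p/2$.

Now consider e2e feedback. By Assumption 3, we may draw in advance an independent stack of observations for each stage and each $x$, and let each play read the next entry of its stack.

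Fix a Test stage $S$. Consider an auxiliary run, with no horizon, in which every box is thrown away on reaching the front of the queue for stage $S$. This run terminates and reads only the stacks of earlier stages. The boxes thrown away form a list of at most $M^D$ disjoint boxes.

In the real run, work at $S$ or at later stages creates no box for $S$ or for earlier stages. It also changes neither the relative order of those boxes nor the records of earlier stages. By induction on the removals, the boxes entering $S$ form an initial segment of the auxiliary list.

Condition on the earlier stacks and feed the whole list to $S$. Its stopping rule looks only at $A$, so its plays are deterministic and their errors $\epsilon_t$ are independent. An estimate at $x$ has error

$$-\zeta\,\phi(x)^\top A^{-1}u+\sum_t\phi(x)^\top A^{-1}\phi(x_t)\,\epsilon_t.$$

The first term has magnitude at most $\sqrt{\zeta q}\,\|u\|\le\delta_j/2$. The second is sub-Gaussian with variance proxy at most $\sigma^2\phi(x)^\top A^{-1}\phi(x)\le\sigma^2q$. Its magnitude therefore exceeds $\delta_j/2$ with probability at most $2e^{-\iota'}$. A union bound over $J_2$ stages, with at most $2M^D$ estimates each, gives $4J_2e^{-\iota}\le p/2$. □

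Lemmas 2–4 are stated on the event of Lemma 1. The first shows that all boxes are built from a few cells.

**Lemma 2** (Few cells)**.** *Every box output by the Split stage of level $j$ has $W(Q)\le\delta_j$. The boxes handled at level $j$ have at most $K_i=1+8\log_2M/(\pi_i\bar\delta_j)$ distinct sides in domain $i$. Moreover,*

$$\sum_iK_i=\tilde O(D^2/\bar\delta_j),\qquad K_i=\tilde O\big(1/(\pi_i\Delta)\big). \tag{5}$$

*Proof of Lemma 2.* Each side of an output box is probed and unmarked, so $W^i\le3\rho+\pi_i\delta_j/2$. Summing over the sides gives $W(Q)\le\delta_j$.

A cell marked at any level up to $j$ has $W^i>\pi_i\bar\delta_j/2$. Cells of equal size are disjoint, so by monotonicity their widths sum to at most $2$. Thus at most $4/(\pi_i\bar\delta_j)$ cells of each of the $\log_2M$ non-singleton sizes are marked. Every side is either $\mathcal X$ or half of a marked cell, which gives $K_i$.

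Finally, (5) follows from $1/(2D)\le\pi_i\le1$, $\Delta/2<\bar\delta_j\le D$ and $\Delta\le1$. □

Let $\kappa=2$ for domain-level feedback and $\kappa=3$ for e2e feedback.

**Lemma 3** (Rounds per level)**.** *The number of rounds played by the stages of level $j$ is*

$$N_j=\tilde O\Big(\frac{D^\kappa}{\bar\delta_j}+\frac{\Gamma}{\tau^{\rm DM}\,\Delta\,\delta_j^2}\Big).$$

*Proof of Lemma 3.* We begin with a counting argument. Suppose each step of a process uses one of at most $K_i$ items in every domain $i$. Suppose a step occurs only if $\sum_iw_i/\sqrt{n_i}>\delta$, where $n_i$ counts the earlier uses of the current item.

At most $\sum_iK_i$ steps involve a new item. Over the remaining $n'$ steps, the counts of any one item are distinct positive integers. By Cauchy–Schwarz, the terms $1/\sqrt{n_i}$ of domain $i$ therefore sum to at most $2\sqrt{K_in'}$. Hence $n'\delta\le2\sqrt{n'}\sum_iw_i\sqrt{K_i}$, and the number of steps is at most

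$$\sum_iK_i+\frac4{\delta^2}\Big(\sum_iw_i\sqrt{K_i}\Big)^2. \tag{6}$$

With domain-level feedback, (6) applies to both kinds of stage with $w_i=\tilde O(\sigma_i)$. The items are the cells for Split, and their at most $2K_i$ endpoints for Test. By (5) and the choice of $\pi_i$,

$$\Big(\sum_i\sigma_i\sqrt{K_i}\Big)^2=\tilde O\Big(\frac{(\sum_i\sigma_i^{2/3})^3}{\Delta}\Big).$$

Each step takes at most two rounds, which proves this case.

With e2e feedback, apply (6) to Split with $w_i=\tilde O(\sigma/\sqrt D)$ and $K_i=\tilde O(D/\Delta)$. This gives $\tilde O(D^2/\bar\delta_j+D^2\sigma^2/(\Delta\delta_j^2))$ probes, each of at most $2D$ rounds.

For the e2e Test stage, each play multiplies $\det A$ by more than $1+q\ge e^{q/2}$. All played vectors have squared norm $D$ and lie in a coordinate subspace of dimension $d\le2\sum_iK_i$. So $\det A$ grows by a factor of at most $(1+ND/\zeta)^d$, and the number of plays is at most

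$$\frac{2d}{q}\ln\Big(1+\frac{ND}{\zeta}\Big)=\tilde O\Big(\frac{D^2}{\bar\delta_j}\Big(1+\frac{D\sigma^2}{\delta_j^2}\Big)\Big).$$

Since $\bar\delta_j>\Delta/2$, this has the claimed order. □

The two *losses* of round $t$ are $(G(x_t)-G(x_*))^+$ and $(F(x_t)-L)^+$.

**Lemma 4** (Loss per round)**.** *In a round at level $j$, the favored loss is at most $6\delta_j$ and the other loss is at most $6\delta_j+3\Delta$. In a round played in step 2 of Algorithm 1, they are at most $2m$ and $3\Delta$.*

*Proof of Lemma 4.* We claim that a box $Q$ that has passed level $j$ satisfies

$$\text{key}\le G(x)\le\text{key}+3\bar\delta_j,\qquad F(x)\le L+3\bar\delta_j\qquad\text{for all }x\in Q. \tag{7}$$

This holds for $j=0$ because $\delta_0=2D$ and $L\ge0$. Pieces produced by Split inherit it.

By Lemma 1, surviving a latency test and receiving a new key at level $j$ imply, respectively,

$$F(a)\le L+2\delta_j,\qquad\text{key}\le G(b)\le\text{key}+2\delta_j. \tag{8}$$

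For $j\le J_1$ both parts hold, and (7) follows from (4) and Lemma 2. For $j>J_1$, the same argument gives the half of (7) that was tested, and the other half is inherited.

A box containing $x_*$ has $F(a)\le F(x_*)\le L$, so it is never discarded. By (7), its key is at most $G(x_*)$. Hence every box removed from the queue has key at most $G(x_*)$.

All plays lie in the box just removed. At a level $j\le J_1$, (7) for level $j-1$ bounds both losses by $3\delta_{j-1}=6\delta_j$. At later levels, and in step 2, only the favored corner is played. Then (8) bounds the favored loss by $2\delta_{j-1}$ at level $j$, and by $2\delta_{J_2}\le2m$ in step 2. In both cases (7) bounds the other loss by $3\delta_{J_1}\le3\Delta$. □

**Theorem 1** (Attainable targets)**.** *Let Assumptions 1–3 hold. Suppose $\bar R,\bar V\in[D^\kappa\tau^{\rm DM},T]$ satisfy (1). With probability at least $1-p$, Algorithm 1 ensures*

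$$R(T)=\tilde O(\bar R)\qquad\text{and}\qquad V(T)=\tilde O(\bar V).$$

*The first bound remains true if negative per-round regrets are counted as zero. With $p=1/N$, both bounds also hold in expectation.*

*Proof of Theorem 1.* By Lemma 3 and $m/2<\delta_j\le\bar\delta_j$,

$$\tau^{\rm DM}\sum_{j=1}^{J_2}\delta_jN_j=\tilde O\Big(D^\kappa\tau^{\rm DM}+\frac{\Gamma}{\Delta m}\Big).$$

The first term is at most $mT$ by hypothesis. So is the second, because (1) reads $\Delta m^2T\ge\Gamma$. By Lemma 4, the favored metric is $\tilde O(mT)$ and the other is at most $3\Delta T+\tilde O(mT)$. When $p=1/N$, the failure event adds at most $pDT=D\tau^{\rm DM}\le mT$ to each expectation. □

**Remark 1.** *Theorem 1 extends to $\mathcal X=[0,1]$ when the cost curves are Hölder continuous with known constants, as they are in a Matérn ball. Rounding $x_*$ down to a grid with $M=\mathrm{poly}(DN)$ points keeps it feasible and raises its cost by at most $1/N$.*

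## VI. Lower Bounds

In this section all errors are independent Gaussians, with variance $\varsigma_i^2$ per sample. An algorithm *meets* the targets on a class of instances if $\mathbb E R(T)\le\bar R$ and $\mathbb E V(T)\le\bar V$ on each of them.

### A. Hard Instances

Put $\alpha=\bar V/(\Delta T)$, $\beta=\bar R/(\Delta T)$ and $\mu=\min\{\alpha,\beta\}=m/\Delta$. Fix a smooth function $\psi:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\psi(0)=1$. Let $c_0=1/(2\max|\psi'|)$, so that $c_0\le1/4$.

Choose a set $I$ of at most $D/2$ domains, and give each its own partner outside $I$. These domains and their partners start from the curves

$$f(x)=\alpha(1+x)/2,\qquad g(x)=\beta(2-x)/2.$$

All other domains have $f=g=0$.

For each $i\in I$, fix an integer $K_i\ge4$ and a height $h_i\le1/4$. A hidden index $k_i\in\{1,\dots,K_i\}$ determines the point $z_i=(k_i-\frac12)/K_i$ and the bump $\psi_i(x)=h_i\psi(K_i(x-z_i))$. Subtract $\mu\psi_i$ from $f^i$ if violation is favored, and from $g^i$ otherwise. All values stay in $[0,1]$, and Assumption 2 holds if $h_i\le c_0/K_i$.

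Let $x^\circ$ request $z_i$ from each $i\in I$, $1-z_i$ from its partner, and $0$ elsewhere. Set $L=F(x^\circ)$, which does not depend on the hidden indices. The point $x^\circ$ lies in $\mathcal X^D$ if $\mathcal X=[0,1]$, or if every $2K_i$ divides $M$. We use only these two cases.

Write $\tilde\sigma_i=\sigma_i$ for domain-level feedback and $\tilde\sigma_i=\sigma$ for e2e feedback.

**Lemma 5.** *Suppose $N\mu^2h_i^2\le K_i\tilde\sigma_i^2/4$ for all $i\in I$. If an algorithm meets the targets for every choice of hidden indices, then $\sum_{i\in I}h_i\le4\Delta$.*

*Proof of Lemma 5.* The function $f^i/\alpha+g^i/\beta$ equals $3/2-\psi_i$ for $i\in I$ and is constant in every other domain. Therefore

$$\frac{G(x)-G(x^\circ)}{\beta}+\frac{F(x)-L}{\alpha}=\sum_{i\in I}\big(h_i-\psi_i(x^i)\big)\ge0. \tag{9}$$

In particular, $x^\circ$ solves (3).

Fix $i\in I$ and the other hidden indices. Let $n_k$ count the rounds with $x_t^i\in((k-1)/K_i,k/K_i)$. Let $P_k$ be the law of the run when $k_i=k$, and let $P_0$ be its law when the bump of domain $i$ is omitted and $L$ is unchanged. By the chain rule for relative entropy,

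$$\mathrm{KL}(P_0\|P_k)\le\mathbb E_0[n_k]\,\frac{\mu^2h_i^2}{2\tilde\sigma_i^2}.$$

Pinsker's inequality, Jensen's inequality and $\sum_kn_k\le N$ give

$$\frac1{K_i}\sum_k\mathbb E_k[n_k]\le\frac N{K_i}+N\,\frac{\mu h_i}{2\tilde\sigma_i}\sqrt{\frac N{K_i}}\le\frac N2.$$

So, for independent uniform hidden indices, each bump is missed in at least $N/2$ rounds on average. Summing (9) over the rounds yields

$$\frac T2\sum_{i\in I}h_i\le\frac{\bar R}\beta+\frac{\bar V}\alpha=2\Delta T.\qquad□$$

### B. The Frontier

**Theorem 2** (Necessary condition)**.** *There is an absolute constant $c>0$ such that the following holds in both feedback models. Let $D\ge2$, $0<\bar R,\bar V\le cT$ and $M\ge DT/\max\{\bar R,\bar V\}$. If an algorithm meets the targets on all instances satisfying Assumptions 1 and 2, then*

$$\max\{\bar R,\bar V\}\cdot\min\{\bar R,\bar V\}^2\ge c\,\Gamma T^2.$$

*Proof of Theorem 2.* Take $c<c_0/16$. Put $t_i=(\tilde\sigma_i^2/(N\mu^2))^{1/3}$. Let $K_i$ be the least power of two that is at least $\max\{4,1/t_i\}$, and let $h_i=c_0/K_i$. The condition of Lemma 5 holds because $K_i^3\ge t_i^{-3}$. Also, $t_i<2/K_i$ whenever $K_i>4$.

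The $\lfloor D/2\rfloor$ largest values $t_i$ carry at least a third of $\sum_it_i$. Let $I$ consist of those among these domains that satisfy $2K_i\le M$.

Lemma 5 gives $\sum_{i\in I}1/K_i\le4\Delta/c_0<1/4$. Thus $K_i>4$ on $I$, and $\sum_{i\in I}t_i\le8\Delta/c_0$. Each of the at most $D/2$ domains excluded by $2K_i>M$ has $t_i<4/M\le4\Delta/D$. Hence

$$\sum_{i=1}^Dt_i\le(24/c_0+6)\,\Delta.$$

In both feedback models, $(\sum_it_i)^3=\Gamma/(T\mu^2)$. Cubing and substituting $\mu=m/\Delta$ gives $\Gamma\le(24/c_0+6)^3\Delta m^2T$, which is the claim. □

Theorems 1 and 2 match whenever $M\ge N$ and both targets lie in $[D^\kappa\tau^{\rm DM},cT]$.

**Remark 2.** *Identity (9) contains no positive part, so Theorem 2 also holds when violations may cancel across rounds. Against the benchmark (3), hard and soft constraints therefore have the same frontier.*

**Remark 3.** *By Hölder's inequality, $\sum_i\varsigma_i^2\tau^i\le(\sum_i(\varsigma_i^2\tau^i)^{1/3})^3\le D^2\sum_i\varsigma_i^2\tau^i$. Giving up domain-level feedback thus multiplies $\Gamma$ by a factor between $D$ and $D^3$. The factor is $D$ for identical domains and approaches $D^3$ when one domain dominates the noise. For a fixed total sampling rate $\sum_i1/\tau^i$, and ignoring integrality, the domain-level $\Gamma$ is smallest when $1/\tau^i\propto\sqrt{\varsigma_i}$.*

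### C. The Role of Smoothness

**Theorem 3.** *Let $\mathcal X=[0,1]$. Fix $D\ge2$, the noise levels, the cycles and a Matérn kernel of smoothness $\nu$. Put $T_\nu=T^{(\nu+1)/(2\nu+1)}$. There are $B,c>0$ such that the following hold for all large $T$ and all $0<\bar R,\bar V\le cT$.*

*(a) Meeting the targets on all feasible monotone instances with RKHS norms at most $B$ requires*

$$\min\{\bar R,\bar V\}\ge c\min\Big\{\frac{T}{\sqrt{\max\{\bar R,\bar V\}}},\ T_\nu\Big\}.$$

*For $\nu\le1$, the term $T_\nu$ can be omitted.*

*(b) Meeting them on all feasible instances with RKHS norms at most $B$, monotone or not, requires $\min\{\bar R,\bar V\}\ge cT_\nu$.*

*Proof of Theorem 3.* The Matérn RKHS on $\mathbb R$ is the Sobolev space $H^{\nu+1/2}$ with an equivalent norm [18, Ch. 10], and restriction to $[0,1]$ does not increase norms. So the affine curves have bounded norm, and by scaling, $\mu\psi_i$ has norm $O(\mu h_iK_i^\nu)$.

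For $\nu\le1$ this is $O(1)$ on the instances of Theorem 2. Its proof, with no domain excluded on account of $M$, then gives (a).

In the remaining cases we use one pair of domains. Enlarging the targets preserves the property of meeting them. We take $h=5\Delta$, so that $\mu h=5m$ and the conclusion of Lemma 5 is false. It therefore suffices to choose $K\ge4$ with

$$100Nm^2\le K\tilde\sigma_1^2,\qquad mK^\nu=O(1). \tag{10}$$

Below, $c'$ is a sufficiently small constant.

For (a) with $\nu>1$, enlarge $\Delta$ to $\max\{\Delta,T^{-1/(2\nu+1)}\}$. If $m\le c'(T\Delta)^{-1/2}$, enlarge $m$ to that value, which is at most $\Delta^\nu\le\Delta$. The choice $K=\lfloor c_0/(5\Delta)\rfloor$ gives monotone instances and satisfies (10), a contradiction. So $mT>c'\sqrt{T/\Delta}$, which is (a).

For (b), enlarge $\Delta$ to $1/20$. If $m\le c'T^{-\nu/(2\nu+1)}$, enlarge $m$ to that value. The choice $K=\lceil T^{1/(2\nu+1)}\rceil$ satisfies (10), again a contradiction. □

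For example, when $\nu=3/2$, the RKHS assumption alone forces violation $\Omega(T^{5/8})$ on every algorithm with sublinear worst-case regret. With monotonicity, violation $\tilde O(T^{0.55})$ is attainable at regret $\tilde O(T^{0.9})$, and neither exponent can be lowered without raising the other.

## VII. Related Work and Discussion

### A. Previous Work

The model, metrics and sampling cycles come from [13], [6], which build on the optimistic method of Xu et al. [19]. Constrained kernel bandits are also studied in [8], [20], and a contextual form of slice decomposition in [11]. Losalka and Scarlett [12] use monotonicity for safe exploration in an RKHS. To our knowledge, neither the frontier (1) nor the factors (2) appear in earlier work.

Regret–violation trade-offs are known in other models. For known convex constraints, Jenatton et al. [9] obtain upper bounds that also lie on a curve $RV^2\approx T^2$. Aggarwal [1] proves a trade-off for noisy constraint values, using a two-point test with a shallow affine constraint. Our hard instances are also shallow, but they hide the optimum among many decompositions. Gaps between component-wise and aggregate feedback are familiar from combinatorial bandits [2].

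The exponent $2/3$ for an unknown monotone curve is familiar from posted pricing [10]. The closest algorithmic work is that of Bacchiocchi et al. [5], who locate monotone jumps by recursive halving in a one-dimensional bandit without constraints. Adaptive approximation of monotone functions is studied in [7].

Several of our tools are borrowed. The corner bounds (4) are standard in monotonic optimization [16]. Keeping separate samples for each accuracy level is due to Auer [3]. Hadamard designs were used for aggregate bandit feedback in [14]. Lemma 5 follows the change-of-measure argument of [4], and the bumps and the rate $T_\nu$ in Theorem 3 follow [15].

### B. Future Work

- Algorithm 1 may handle up to $\prod_iK_i$ boxes per stage. This is polynomial in $N$ for fixed $D$ but exponential in $D$, and we have not evaluated the algorithm experimentally.
- We use one noise bound for a domain's latency and cost. We do not determine the frontier when the two noise levels differ greatly.
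- The bounds are worst-case. The instances that make small violation expensive have nearly flat latency curves, so a bound on the marginal cost of latency could change the frontier.

## VIII. Conclusion

For monotone domains, regret and hard violation in online SLA decomposition can be exchanged. In the range we study, the larger times the square of the smaller must be of order at least $\Gamma T^2$, and one best-first algorithm attains this up to logarithmic factors. The factor $\Gamma$ shows how noise, sampling cycles and domain-level feedback set the price of SLA compliance.
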